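# Nearly Tight Burn-In Times for Control-Oriented Identification of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning can control an unknown nonlinear system at an excess cost of order $1/N$ after $N$ episodes. The known guarantee, due to Lee, Ziemann, Pappas and Matni, starts only after a burn-in time given by a polynomial of unspecified degree. We determine the shortest possible burn-in under their assumptions, up to one logarithmic factor. The result is worst case over models and holds at constant confidence, with the horizon, noise level and smoothness constants fixed. For $d$ parameters, a large Łojasiewicz constant $C$, an exponent $\alpha\in(0,\frac12]$, a small effective excitation level $\bar\mu$ and task curvature $\eta$, the burn-in is of order
$$d\,(C^2/\bar\mu)^{1/(2\alpha)}+d/(\bar\mu\eta).$$
The lower bound applies to every adaptive learner. It uses the spherical 3-spin glass to produce exponentially many systems that are each persistently excited but nearly indistinguishable from one another. The upper bound comes from a three-stage certainty equivalent algorithm. It follows that the burn-in can be bounded without an excitation assumption exactly when $\alpha>\frac14$.

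## 1 Introduction

Experiments on a physical system are expensive, so they should be chosen for the controller they are meant to produce. A finite sample theory of this idea now exists for linear systems [2], for nonlinear systems that are linear in the parameters [3], and for general smooth parameterizations [1]. In each case the excess control cost after $N$ episodes is of order $\Phi^\star/N$, where $\Phi^\star$ is the value of an optimal experiment design problem.

These bounds apply only once $N$ exceeds a burn-in time. For the ALCOI algorithm of Lee et al. [1], the burn-in is an unspecified polynomial in the problem parameters. The proof also requires the initial policy to have Łojasiewicz exponent $\alpha>\frac14$, and its exponents diverge as $\alpha$ approaches $\frac14$. The authors leave tight burn-in times open. It has therefore been unclear how much of the burn-in is unavoidable, and whether the value $\frac14$ has any meaning outside the proof.

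### 1.1 Contribution

We answer both questions for a fixed horizon and fixed smoothness constants.

**Theorem 1 (Main Result, Informal).** *In the setting of [1], with a large Łojasiewicz constant and weak excitation, the worst-case number of episodes needed to reach excess cost $O(\Phi^\star/N)$ with probability $\frac34$ is, up to a logarithmic factor,*
$$\mathsf{dimension}\times\left[\left(\frac{\mathsf{Lojasiewicz\ constant}}{\sqrt{\mathsf{excitation}}}\right)^{1/\alpha}+\frac{1}{\mathsf{excitation}\times\mathsf{task\ curvature}}\right].$$

The first term is the time needed to find the right neighborhood of the parameter space. Until then, in the worst case, no learner improves by more than a logarithmic factor on the slow rate of the initial policy. The second term is the time until the cost is well approximated by a quadratic.

The main difficulty is to show that the dimension multiplies the first term. This calls for a quadratic map with dimension-free derivative bounds and exponentially many well-conditioned zeros. We obtain one from the extreme critical points of a spin glass.

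The upper bound holds for every $\alpha\in(0,\frac12]$ and does not depend on the state, input or controller dimensions. Thus the restriction $\alpha>\frac14$ can be removed. The value $\frac14$ is nevertheless a true threshold. Above it, the excitation assumption of [1] is redundant. At or below it, no burn-in bound is possible without that assumption.

### 1.2 Related Work

**Identification and control.** The closest work is [1]. Wang et al. [4] use the same Łojasiewicz assumption, with $\alpha>\frac14$ and a polynomial initial phase, to obtain polylogarithmic regret. Finite sample bounds for passive nonlinear identification appear in [5, 6]. The lower bounds of [2, 3, 7, 8] concern the coefficient of $1/N$, and do not show when that rate can begin.

**Threshold effects.** It is classical that ambiguities can keep an estimator far from the Cramér–Rao bound [9]. Rasooli and Narimani [10] give Gaussian models of fixed dimension whose global rates are not determined by their nonsingular Fisher information. Rajaraman et al. [11] study the burn-in of nonlinear ridge bandits. Our scalar example in Section 5 is an ambiguity of this familiar kind. The high-dimensional construction and the matching bounds are, to our knowledge, new.

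**Tools.** The counts of spin glass critical points are due to Auffinger, Ben Arous and Černý [13] and Subag [14]. The spectral gap of the Hessian at typical extreme critical points is also known in that literature, and we prove the form we need. Our estimator removes bias by evaluating multilinear Taylor terms on independent blocks, as in Koltchinskii and Li [12]. We apply that device to the inverse of a moment map.

**Notation:** Norms are Euclidean norms or the induced operator norms, and $\|x\|_A^2=x^\top Ax$. The closed ball of radius $r$ about $x$ is $\mathcal B(x,r)$. The letters $c$ and $K$ denote small and large positive constants that may change between lines. Unless stated otherwise, they depend only on the quantities $T,\sigma,B,L,\alpha$ introduced below.

## 2 Problem Formulation

We use the setting of [1]. The state starts at $X_1=0$ and evolves as
$$X_{t+1}=f(X_t,U_t;\phi^\star)+W_t,\qquad t=1,\dots,T,$$
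with independent noise $W_t\sim\mathcal N(0,\sigma^2I)$. The unknown parameter $\phi^\star\in\mathbb R^d$ satisfies $\|\phi^\star\|\le B-1$, and $\|f(x,u;\phi)\|\le B$ whenever $\|\phi\|\le B$. A controller $\pi^\theta$ maps the observed states deterministically to inputs. Its cost is
$$\mathcal J(\theta,\phi)=\mathbb E^\phi_{\pi^\theta}\Big[\sum_{t=1}^Tc_t(X_t,U_t)+c_{T+1}(X_{T+1})\Big].$$

A learner runs $N$ episodes and then outputs a controller parameter $\hat\theta$. In each episode it plays a policy from a class $\Pi_{\exp}$, chosen using all earlier data. The class consists of causal, possibly randomized policies and is closed under mixtures. As in [1], it need not contain the controllers $\pi^\theta$.

### 2.1 Certainty Equivalent Control

Fix a minimizer $\theta^\star(\phi)$ of $\mathcal J(\cdot,\phi)$ for each $\phi$. The excess cost and the model-task Hessian are
$$\mathsf{Exc}(\theta)=\mathcal J(\theta,\phi^\star)-\mathcal J(\theta^\star(\phi^\star),\phi^\star),\qquad \mathcal H(\phi)=\nabla^2_{\phi'}\mathcal J(\theta^\star(\phi'),\phi)\big|_{\phi'=\phi}.$$
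Write $f_t(\phi)=f(X_t,U_t;\phi)$, and let $Df_t(\phi)$ be its Jacobian in $\phi$. The prediction error and the Fisher information are
$$\mathsf{Err}_\pi(\phi)=\frac1T\,\mathbb E_\pi^{\phi^\star}\sum_{t}\|f_t(\phi)-f_t(\phi^\star)\|^2,\qquad \mathsf{FI}^\pi(\phi)=\frac1{\sigma^2}\,\mathbb E_\pi^\phi\sum_tDf_t(\phi)^\top Df_t(\phi).$$
Given a regularization level $\nu\in[0,1]$, the benchmark of [1] is
$$\Phi^\star=\inf_{\pi\in\Pi_{\exp}}\operatorname{tr}\big((\mathcal H(\phi^\star)+\nu I)\,\mathsf{FI}^\pi(\phi^\star)^{-1}\big),$$
where the trace is $+\infty$ if the information is singular.

A *model* consists of $f$, the costs, the policy classes, $\theta^\star(\cdot)$, $\nu$ and an initial policy $\pi^0\in\Pi_{\exp}$. The learner knows the model and the constants in the assumptions.

### 2.2 Assumptions

The first assumption collects the four regularity conditions of [1] under one constant $L\ge1$.

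**Assumption 1 (Smoothness).** The following derivatives are continuous and have norm at most $L$:

- $D_\phi^iD_u^jf$ for $i,j\le3$ and $1\le i+j\le4$;
- $D_\theta^i\pi_t^\theta$ for $1\le i\le4$, and $D_u^ic_t$ for $1\le i\le3$;
- $D^i\theta^\star$ on $\mathcal B(\phi^\star,1/L)$ for $1\le i\le3$.

The total cost of an episode has second moment at most $L$ for all $\theta$ and all $\phi\in\mathcal B(\phi^\star,1/L)$.

**Assumption 2 (Łojasiewicz policy).** With $C\ge1$ and $\alpha\in(0,\frac12]$, every $\phi\in\mathcal B(0,B)$ satisfies $\|\phi-\phi^\star\|\le C\,\mathsf{Err}_{\pi^0}(\phi)^\alpha$.

**Assumption 3 (Excitation).** Some $\pi\in\Pi_{\exp}$ satisfies $\mathsf{FI}^\pi(\phi^\star)\succeq\mu I$, where $\mu\in(0,1]$. When $\alpha>\frac14$ we also allow $\mu=0$.

**Assumption 4 (Task curvature).** $\mathcal H(\phi^\star)+\nu I\succeq\eta I$, where $\eta\in(0,1]$.

A parameter $\phi^\star$ is *admissible* for a model if Assumptions 1–4 hold at $\phi^\star$.

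**Definition 1 (Optimal burn-in).** Fix a slack $\Lambda\ge3$. Let $N_\star=N_\star(d,C,\mu,\eta)$ be the least $n$ with the following property. For every model with $d$ parameters and every $N\ge n$, some learner using $N$ episodes satisfies
$$\mathbb P\big[\mathsf{Exc}(\hat\theta)\le\Lambda\Phi^\star/N\big]\ge\tfrac34\quad\text{at every admissible }\phi^\star.$$

The main theorem of [1] is a guarantee of this form for $\alpha>\frac14$, with a numerical slack and a burn-in that also depends on the state dimension.

## 3 Proposed Algorithm and Main Result

Define the effective excitation level $\bar\mu$ and the quantity $\kappa$ by
$$\bar\mu=\begin{cases}\max\{\mu,\;C^{-2/(4\alpha-1)}\},&\alpha>\frac14,\\ \mu,&\alpha\le\frac14,\end{cases}\qquad\qquad\kappa=\Big(\frac{C^2}{\bar\mu}\Big)^{1/(2\alpha)}.$$
The first case accounts for excitation that the initial policy already supplies.

**Lemma 1.** *Under Assumptions 1–3, some $\pi\in\Pi_{\exp}$ satisfies $\mathsf{FI}^\pi(\phi^\star)\succeq mI$ with $m=c\bar\mu\le1$. Moreover, $\kappa\bar\mu^2\ge1$.*

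Our algorithm has two components and a tuning parameter $\gamma\in(0,\frac1{10}]$.

*Design.* For a point $\phi_0$ and a matrix $A\succ0$, let $\mathsf{Design}(\phi_0,A)$ be the following mixture. With probability $\gamma$, play a policy that attains at least half of $\sup_\pi\lambda_{\min}(\mathsf{FI}^\pi(\phi_0))$. Otherwise, play a policy that minimizes $\operatorname{tr}(A\,\mathsf{FI}^\pi(\phi_0)^{-1})$ within a factor $1+\gamma$.

*Estimation.* Given a base point $\phi_0$ and a policy $\pi$ with $\Sigma=\mathsf{FI}^\pi(\phi_0)\succ0$, define for one episode
$$\psi=\frac1{\sigma^2}\sum_tDf_t(\phi_0)^\top\big(X_{t+1}-f_t(\phi_0)\big),\qquad Z=\Sigma^{-1}\psi,\qquad z(\Delta)=\mathbb E_\pi^{\phi_0+\Delta}Z. \tag{1}$$
The function $z$ is known to the learner. Put $P=-\frac12D^2z(0)$ and define multilinear maps by $P_1(x)=x$ and
$$P_k(x_1,\dots,x_k)=\sum_{j=1}^{k-1}P\big(P_j(x_1,\dots,x_j),\,P_{k-j}(x_{j+1},\dots,x_k)\big).$$
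These are the terms of the power series that inverts the quadratic approximation of $z$. Given $n$ episodes, let $\bar Z_{k,1},\dots,\bar Z_{k,k}$ be the averages of $Z$ over $k$ disjoint blocks of size $\lfloor n/k\rfloor$. Set
$$\hat\Delta=\sum_{k=1}^{q}P_k(\bar Z_{k,1},\dots,\bar Z_{k,k}),\qquad q=\lceil\log_2n\rceil. \tag{2}$$

> **Algorithm 1**
>
> 1. Play $\pi^0$ for $\lfloor\gamma N\rfloor$ episodes. Let $\phi_1$ be the least squares estimate over a $\frac1N$-net of $\mathcal B(0,B)$ of size at most $(3BN)^d$.
> 2. Play $\mathsf{Design}(\phi_1,I)$ for $\lfloor\gamma N\rfloor$ episodes. With base point $\phi_1$ and sample mean $\bar Z$, set $\phi_2=\phi_1+\arg\min_{\|\Delta\|\le R}\|z(\Delta)-\bar Z\|$. The radius $R$, a constant multiple of $\sqrt{\bar\mu}$, is fixed in Appendix C.
> 3. Play $\mathsf{Design}(\phi_2,\mathcal H(\phi_2)+\nu I)$ for the remaining episodes. With base point $\phi_2$, set $\phi_3=\phi_2+\hat\Delta$ using (2).
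> 4. Return $\hat\theta=\theta^\star(\phi_3)$.

Selections are taken to be measurable, and the output is arbitrary if a step is undefined. As in [1], we do not address computational cost.

**Theorem 2 (Upper bound).** *For each $\varepsilon\in(0,1)$ there are $\gamma$ and $K$, depending also on $\varepsilon$, such that the following holds under Assumptions 1–4. If*
$$N\ge K\Big(d\kappa\log N+\frac d{\bar\mu\eta}\Big),$$
*then there is an event $\mathcal E$ of probability at least $1-\varepsilon$ for which Algorithm 1 satisfies*
$$\mathbb E\big[\mathsf{Exc}(\hat\theta)\mathbf 1_{\mathcal E}\big]\le\frac{1+\varepsilon}2\cdot\frac{\Phi^\star}N.$$

No learner can do substantially better.

**Theorem 3 (Main Result).** *Fix $T\ge1$, $\sigma>0$, $B\ge3$, $\alpha\in(0,\frac12]$ and $\Lambda\ge3$. Let $L$ be at least a constant $L_0(B,\sigma)$. There are $c,K>0$, depending only on these quantities, such that the following hold for all $d\ge1$, $C\ge1/c$, $\mu\le c$ and $\eta\in(0,1]$.*

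*(a) The optimal burn-in satisfies*
$$c\Big(d\kappa+\frac d{\bar\mu\eta}\Big)\;\le\;N_\star\;\le\;K\Big(d\kappa\log(2d\kappa)+\frac d{\bar\mu\eta}\Big).$$

*(b) For each $1\le N\le c\,d\kappa$ there is a model on which every learner, at some admissible parameter, incurs*
$$\mathsf{Exc}(\hat\theta)\ge c\min\{1,\;C^2(d/N)^{2\alpha}\}$$
*with probability greater than $\frac14$.*

The hard models have state dimension $2d+1$, a quadratic terminal cost, $\nu=0$ and an energy constraint on exploration. Their dynamics do not depend on the state, so a stability assumption cannot remove the lower bound. Their derivatives of each order are bounded uniformly in $d,C,\mu,\eta$, so further smoothness cannot remove it either.

Setting $\mu=0$, or letting $\mu\to0$, identifies the role of the exponent $\frac14$.

**Corollary 1.** *In the setting of Theorem 3:*

1. *If $\alpha>\frac14$ and Assumption 3 is dropped, then up to the logarithmic factor, $N_\star$ is of order $d\,C^{4/(4\alpha-1)}+d\,C^{2/(4\alpha-1)}/\eta$.*
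2. *If $\alpha\le\frac14$, then $N_\star\to\infty$ as $\mu\to0$, even for $d=1$ and fixed $C$ and $\eta$.*

Any burn-in bound that does not involve $\mu$ must therefore have an exponent of $C$ that diverges as $\alpha\downarrow\frac14$.

## 4 Proof Sketch

Complete proofs are in the appendices. Both bounds turn on the length scale $\sqrt{\bar\mu}$.

1. The square root of the Fisher information in any direction is Lipschitz in the parameter. Exciting policies can therefore be designed once the error is below $c\sqrt{\bar\mu}$. The initial policy reaches this accuracy after about $d\kappa$ episodes.
2. The excess cost and the model-task Hessian are nonnegative. This lets us absorb their odd-order Taylor terms, so a squared error of $c\eta$ makes the quadratic approximation accurate. The second stage reaches this after about $d/(\bar\mu\eta)$ episodes.
3. Curvature of the model can produce a bias concentrated in the directions that matter for control. The estimator (2) removes it up to a cubic remainder.
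4. For the lower bound, we place $e^{cd}$ parameters on a sphere of radius about $\sqrt{\bar\mu}$. A quadratic sensor excites each of them and vanishes at all of them. Only a weak linear sensor tells them apart, and its gain is as small as Assumption 2 allows, up to a constant.

Step 4 rests on the following lemma.

**Lemma 2 (Many well-conditioned zeros).** *There is a numerical constant $c_0\in(0,1]$ such that, for every $d\ge1$, there are a quadratic polynomial map $G:\mathbb R^d\to\mathbb R^d$ and a finite set $S$ of unit vectors with these properties.*

1. *The last coordinate of $G(v)$ is $\|v\|^2-1$. Also $\|G(0)\|\le1$, $\|DG(0)\|\le1$ and $\|D^2G\|\le50$.*
2. *Every $v\in S$ satisfies $G(v)=0$ and $\sigma_{\min}(DG(v))\ge c_0$.*
3. *$|S|\ge\max\{2,e^{c_0d}\}$, and distinct points of $S$ are at distance at least $c_0$.*

## 5 Illustrative Example

Take $d=1$, and suppose that exploration yields noisy observations of
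$$(\phi^2-\rho^2,\ \tau\phi),\qquad\phi^\star\in\{-\rho,\rho\}.$$
The first coordinate gives Fisher information of order $\rho^2$ at both candidates, but carries no information about the sign. The second separates them by $2\tau\rho$. Assumption 2 permits this separation to be as small as $(2\rho/C)^{1/(2\alpha)}$. Finding the sign then takes about $(C/\rho)^{1/\alpha}$ episodes, which is $\kappa$ when $\rho=\sqrt{\bar\mu}$.

Two natural attempts to gain a factor of $d$ fail. A product of $d$ copies has $2^d$ candidates, but the signs can be tested separately at an extra cost of only $\log d$. Smooth bumps of width $\rho$ and slope $\rho$ can be placed at exponentially many candidates, but their third derivatives are of order $1/\rho$, which violates Assumption 1. The map $\rho^2G(\phi/\rho)$ from Lemma 2 has neither defect.

## 6 Conclusions

We have determined, up to a logarithm, how the worst-case burn-in of control-oriented identification depends jointly on dimension, identifiability, excitation and task curvature. The lower bound applies to ALCOI, but we have not shown that ALCOI itself attains it. The logarithmic gap and the optimal dependence on the horizon and confidence level remain open.

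The lower bound uses a constraint on exploration inputs, as the setting of [1] allows. Remark 1 removes that constraint for the first term when $\eta$ is small. We do not determine the burn-in for unconstrained exploration in general.

## Appendix A: Results for Smooth Nonlinear Systems

Throughout Appendices A–C, Assumptions 1–4 hold and the constants $c,K$ may also depend on $\gamma$. The notation $O(\gamma)$ hides only numerical constants.

### A.1 Excitation and the Likelihood

**Proof of Lemma 1.** Suppose $\alpha>\frac14$. Put $s=(CL^{2\alpha})^{-1/(4\alpha-1)}\le1$, so that $(s/C)^{1/(2\alpha)}=Ls^2$. For a unit vector $v$, Assumption 2 and Taylor's theorem give
$$Ls^2\le\mathsf{Err}_{\pi^0}(\phi^\star+sv)^{1/2}\le s\sigma\big(v^\top\mathsf{FI}^{\pi^0}(\phi^\star)v/T\big)^{1/2}+\tfrac12Ls^2.$$
Hence $\mathsf{FI}^{\pi^0}(\phi^\star)\succeq c\,C^{-2/(4\alpha-1)}I$. Together with Assumption 3, this proves the first claim for every $\alpha$.

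For the second claim, note that $\kappa\bar\mu^2=(C^2\bar\mu^{4\alpha-1})^{1/(2\alpha)}$. If $\alpha\le\frac14$, this is at least one because $\bar\mu\le1\le C$. If $\alpha>\frac14$, it is at least one by the definition of $\bar\mu$. ∎

Under a fixed policy, an episode has density
$$p_\phi\propto\exp\Big(-\frac1{2\sigma^2}\sum_t\|X_{t+1}-f_t(\phi)\|^2\Big)$$
with respect to a measure that does not depend on $\phi$. A derivative of $\log p_\phi$ of order one, two or three in unit directions has the form $\sum_t\langle W_t,a_t\rangle+b$. Here $\|a_t\|,|b|\le K$, and $a_t$ is determined before $W_t$ is drawn. Such a variable has moments of every fixed order bounded by $K$, whatever the dimension of $W_t$. It follows that
$$\|\partial^jp_\phi/p_\phi\|_{L^2(p_\phi)}\le K,\qquad j\le3. \tag{3}$$

The same argument applies to the density of the states under $\pi^\theta$, differentiated in both $\theta$ and $\phi$. The product rule, Cauchy–Schwarz and the cost bounds in Assumption 1 then give
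$$\|D_\phi^iD_\theta^j\mathcal J(\theta,\phi)\|\le K\qquad(i,j\le3,\ \ 1\le i+j\le4,\ \ \|\phi-\phi^\star\|<1/L), \tag{4}$$
and these derivatives are continuous. Differentiation under the integral is valid because nearby density ratios are at most $\exp(K\sum_t\|W_t\|)$, the derivatives of the log density grow at most linearly in the noise, and the cost is square integrable. This is the argument of [1, 3], with the observation that no dimension enters.

**Lemma 3.** *For every policy $\pi$, vector $v$ and parameters $\phi,\phi'$,*
$$\big|\,\|v\|_{\mathsf{FI}^\pi(\phi)}-\|v\|_{\mathsf{FI}^\pi(\phi')}\big|\le K\|v\|\,\|\phi-\phi'\|.$$

*Proof.* Let $g_\phi=\sigma^{-1}(\sum_t\|Df_t(\phi)v\|^2)^{1/2}$, so that $\|v\|_{\mathsf{FI}^\pi(\phi)}=\|g_\phi\|_{L^2(p_\phi)}$. We have $g_\phi\le K\|v\|$ and
$$\int(\sqrt{p_\phi}-\sqrt{p_{\phi'}})^2\le\mathrm{KL}(p_\phi\,\|\,p_{\phi'})\le K\|\phi-\phi'\|^2.$$
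The triangle inequality gives
$$\big|\,\|g_{\phi'}\|_{L^2(p_\phi)}-\|g_{\phi'}\|_{L^2(p_{\phi'})}\big|\le K\|v\|\,\|\phi-\phi'\|. \tag{5}$$
The claim follows because $|g_\phi-g_{\phi'}|\le K\|v\|\,\|\phi-\phi'\|$ pointwise. ∎

**Lemma 4.** *Let $\|\phi_0-\phi^\star\|\le c\sqrt m$ and $A\succ0$. Let $\Sigma$ be the Fisher information of $\mathsf{Design}(\phi_0,A)$ at $\phi_0$. Then*
$$\Sigma\succeq\frac{\gamma m}8I,\qquad\operatorname{tr}(A\Sigma^{-1})\le(1+O(\gamma))\inf_\pi\operatorname{tr}\big(A\,\mathsf{FI}^\pi(\phi^\star)^{-1}\big).$$

*Proof.* Let $\pi^e$ be the policy from Lemma 1. By Lemma 3, $\mathsf{FI}^{\pi^e}(\phi_0)\succeq\frac m4I$, which gives the first claim.

Given any $\pi$, let $\pi'$ play $\pi^e$ with probability $\gamma$ and $\pi$ otherwise. Since $\mathsf{FI}^{\pi'}(\phi^\star)\succeq\gamma mI$, Lemma 3 with $c$ small gives
$$\mathsf{FI}^{\pi'}(\phi_0)\succeq(1-\gamma)^2\,\mathsf{FI}^{\pi'}(\phi^\star)\succeq(1-\gamma)^3\,\mathsf{FI}^\pi(\phi^\star).$$
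The second claim follows with the factor $(1+\gamma)(1-\gamma)^{-4}$. ∎

### A.2 Expansion of the Cost

We use a form of Glaeser's inequality [16]. If $\xi\ge0$ and $|\xi''|\le K$ on $[-r,r]$, then
$$|\xi(s)-\xi(0)|\le\gamma\,\xi(0)+Ks^2/\gamma\qquad\text{for }|s|\le\gamma r. \tag{6}$$
Indeed, $0\le\xi(\pm s/\gamma)\le\xi(0)\pm\xi'(0)s/\gamma+Ks^2/(2\gamma^2)$ bounds $|\xi'(0)s|$, and Taylor's theorem gives (6).

**Lemma 5.** *Write $H=\mathcal H(\phi^\star)$. Then $0\preceq H\preceq KI$, and for $\|\Delta\|\le c$,*
$$\mathsf{Exc}(\theta^\star(\phi^\star+\Delta))\le\tfrac{1+\gamma}2\|\Delta\|_H^2+K\|\Delta\|^4,\qquad\pm\big(\mathcal H(\phi^\star+\Delta)-H\big)\preceq\gamma H+K\|\Delta\|^2I.$$

*Proof.* Fix a unit vector $v$. For $|s|\le1/(2L)$, put $\theta_s=\theta^\star(\phi^\star+sv)$ and $e(s)=\mathsf{Exc}(\theta_s)$. Since $\nabla_\theta\mathcal J(\theta_s,\phi^\star+sv)=0$, we have $e'(s)=s\,w(s)$, where
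$$w(s)=-\int_0^1D_\phi D_\theta\mathcal J(\theta_s,\phi^\star+usv)[v,\dot\theta_s]\,du.$$
By (4) and the bounds on $\theta^\star$, we have $|w''|\le K$. Thus $e(s)=s^2\xi(s)$, where $\xi(s)=\int_0^1u\,w(us)\,du$ has bounded second derivative. Moreover $\xi\ge0$ and $\xi(0)=\frac12v^\top Hv$. Inequality (6) gives the bound on the excess cost.

The same computation at a nearby base point $\phi$ shows that
$$v^\top\mathcal H(\phi)v=-D_\phi D_\theta\mathcal J(\theta^\star(\phi),\phi)[v,D\theta^\star(\phi)v].$$
This function of $\phi$ is nonnegative and bounded, and its second derivatives are bounded by (4). Applying (6) along the line through $\phi^\star$ in the direction of $\Delta$ completes the proof. ∎

## Appendix B: System Identification Results

### B.1 Consistency of the Initial Estimate

The next lemma is a standard exponential moment argument for likelihoods (compare [17]). It needs no restriction on $\alpha$.

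**Lemma 6.** *If $N\ge2/\gamma$, then $\|\phi_1-\phi^\star\|\le C(Kd\log N/N)^\alpha$ with probability at least $1-\gamma$.*

*Proof.* Put $\delta_t=f_t(\phi)-f_t(\phi^\star)$. The log-likelihood ratio of $\phi$ to $\phi^\star$ in one episode is $M-Q/2$, where $M=\sigma^{-2}\sum_t\langle\delta_t,W_t\rangle$ and $Q=\sigma^{-2}\sum_t\|\delta_t\|^2$. For all real $s$ we have $\mathbb Ee^{sM-s^2Q/2}=1$. Cauchy–Schwarz and the bound $Q\le4TB^2/\sigma^2$ give
$$\mathbb Ee^{(M-Q/2)/4}\le(\mathbb Ee^{M/2-Q/8})^{1/2}(\mathbb Ee^{-Q/8})^{1/2}\le e^{-c\,\mathsf{Err}_{\pi^0}(\phi)}.$$

Let $\mathcal L(\phi)$ be the log-likelihood ratio of all $n=\lfloor\gamma N\rfloor$ episodes. By Markov's inequality and a union bound, with probability at least $1-\gamma/2$ every net point satisfies
$$cn\,\mathsf{Err}_{\pi^0}(\phi)\le-\tfrac14\mathcal L(\phi)+d\log(3BN)+\log(2/\gamma).$$
At the net point nearest to $\phi^\star$ we have $Q\le K/N^2$, so $\mathbb Ee^{-\mathcal L}\le K$ there. Least squares maximizes $\mathcal L$ over the net, and hence $\mathcal L(\phi_1)\ge-K$ with probability at least $1-\gamma/2$. On both events $\mathsf{Err}_{\pi^0}(\phi_1)\le Kd\log N/N$. Now apply Assumption 2. ∎

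### B.2 Local Estimation

Fix a base point $\phi_0$ and a policy with $\Sigma\succeq\lambda I$, where $0<\lambda\le1$. We use the notation of (1).

**Lemma 7.** *We have $z(0)=0$ and $Dz(0)=I$. For $\|\Delta\|\le c\sqrt\lambda$,*
$$\operatorname{Cov}_{\phi_0+\Delta}(Z)\preceq(1+\gamma)\Sigma^{-1},\qquad\|\Sigma^{1/2}D^jz(\Delta)\|\le K\quad(j=2,3).$$

*Proof.* The vector $\psi$ is the score at $\phi_0$, which gives the two identities.

Under $\phi=\phi_0+\Delta$, the variable $\langle v,\psi\rangle$ differs from $\sigma^{-2}\sum_t\langle Df_t(\phi_0)v,W_t\rangle$ by at most $K\|v\|\|\Delta\|$. The latter has $L^2$ norm $\|g_{\phi_0}\|_{L^2(p_\phi)}$. By (5),
$$\|\langle v,\psi\rangle\|_{L^2(p_\phi)}\le\|v\|_\Sigma+K\|v\|\|\Delta\|\le\sqrt{1+\gamma}\,\|v\|_\Sigma.$$
This proves the covariance bound.

For a unit vector $a$, a derivative of $\langle a,\Sigma^{1/2}z\rangle$ of order $j$ equals $\mathbb E^\phi[\langle\Sigma^{-1/2}a,\psi\rangle\,\partial^jp_\phi/p_\phi]$. In unit directions this is at most $K$ in absolute value, by Cauchy–Schwarz and (3). ∎

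**Lemma 8.** *Let $\Delta=\phi^\star-\phi_0$ and $n\ge2$, and suppose $\|\Delta\|^2+qd/(n\lambda)\le c\lambda$. For every $A\succ0$, the estimator (2) satisfies*
$$\big(\mathbb E\|\hat\Delta-\Delta\|_A^2\big)^{1/2}\le(1+3\gamma)\sqrt{\frac{\operatorname{tr}(A\Sigma^{-1})}n}+K\sqrt{\frac{\|A\|}\lambda}\,\|\Delta\|^3.$$

*Proof.* Write $\Gamma=\operatorname{tr}(A\Sigma^{-1})$ and $y=z(\Delta)$. By Lemma 7 there is $\beta=K/\sqrt\lambda$ such that
$$\|P(x,x')\|_\Sigma\le\beta\sqrt\lambda\,\|x\|\|x'\|,\qquad\|P(x,x')\|\le\beta\|x\|\|x'\|.$$
The map $P_k$ is a sum of at most $4^{k-1}$ compositions of $k-1$ copies of $P$, one for each binary tree with $k$ leaves. Hence, for $k\ge2$,
$$\sqrt\lambda\,\|P_k(x_1,\dots,x_k)\|\le\|P_k(x_1,\dots,x_k)\|_\Sigma\le\sqrt\lambda\,(4\beta)^{k-1}\prod_i\|x_i\|. \tag{7}$$
Taylor's theorem gives $y=\Delta-P(\Delta,\Delta)+e$ with $\|e\|_\Sigma\le K\|\Delta\|^3$, and also $\|y\|\le2\|\Delta\|$. Put $\omega^2=\|y\|^2+4qd/(n\lambda)$. By taking $c$ small, we can make $\omega$ and $\beta\omega$ smaller than any prescribed constant.

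*Bias.* Take $4\beta\omega\le\frac12$. By (7), the series $\Delta_\infty=\sum_{k\ge1}P_k(y,\dots,y)$ converges absolutely and $\|\Delta_\infty\|\le2\|y\|$. The recursion for $P_k$ gives $\Delta_\infty=y+P(\Delta_\infty,\Delta_\infty)$. Since $P$ is symmetric,
$$\Delta_\infty-\Delta=P(\Delta_\infty-\Delta,\ \Delta_\infty+\Delta)+e.$$
The first term on the right has $\Sigma$-norm at most $5\beta\|\Delta\|\,\|\Delta_\infty-\Delta\|_\Sigma$, and $5\beta\|\Delta\|\le\frac12$ for small $c$. Therefore
$$\|\Delta_\infty-\Delta\|_A\le2\sqrt{\|A\|/\lambda}\,\|e\|_\Sigma\le K\sqrt{\|A\|/\lambda}\,\|\Delta\|^3.$$

By independence of the blocks, $\mathbb E\hat\Delta=\sum_{k\le q}P_k(y,\dots,y)$. By (7), $\|\mathbb E\hat\Delta-\Delta_\infty\|_\Sigma\le2^{1-q}\|y\|\le2\omega/n$. Since $\|x\|_A^2\le\Gamma\|x\|_\Sigma^2$, this contributes at most $\gamma\sqrt{\Gamma/n}$ in the $A$-norm.

*Fluctuation.* By Lemma 7, the term $k=1$ contributes at most $(1+\gamma)\sqrt{\Gamma/n}$. For $k\ge2$, the centered $k$-th term equals
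$$\sum_{j=1}^kP_k(\bar Z_{k,1},\dots,\bar Z_{k,j-1},\ \bar Z_{k,j}-y,\ y,\dots,y).$$
Conditionally on the first $j-1$ blocks, the $j$-th summand is $\Sigma^{-1/2}M(\bar Z_{k,j}-y)$ for a matrix $M$. By (7),
$$\|M\|\le\sqrt\lambda\,(4\beta)^{k-1}\|y\|^{k-j}\prod_{i<j}\|\bar Z_{k,i}\|.$$
Each block average has covariance at most $\frac{4k}{n\lambda}I$, so $\mathbb E\|\bar Z_{k,i}\|^2\le\omega^2$. The expected squared $A$-norm of the summand is therefore at most
$$\frac{4k\Gamma}{n\lambda}\,\mathbb E\|M\|^2\le\frac{4k\Gamma}n(4\beta\omega)^{2(k-1)}.$$
By the triangle inequality in $L^2$, all terms with $k\ge2$ together contribute at most
$$\sqrt{\Gamma/n}\,\sum_{k\ge2}2k^{3/2}(4\beta\omega)^{k-1}\le\gamma\sqrt{\Gamma/n}.$$
Adding the bias and fluctuation bounds proves the lemma. ∎

## Appendix C: Proof of the Excess Cost Bound, Theorem 2

Suppose $N\ge b^{-1}\big(d\kappa\log N+d/(\bar\mu\eta)\big)$. The constant $b>0$ is chosen last, and no other constant depends on it. Put
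$$\lambda=\frac{\gamma m}8,\qquad A=\mathcal H(\phi^\star)+\nu I,\qquad s^2=\frac1N\inf_\pi\operatorname{tr}\big(\mathsf{FI}^\pi(\phi^\star)^{-1}\big).$$
Lemma 1 and Assumption 4 give
$$s^2\le\frac d{mN}\le Kb\min\Big\{\frac m{\log N},\ \eta\Big\},\qquad\eta s^2\le\frac{\Phi^\star}N. \tag{8}$$

**Stage 1.** By Lemma 6, with probability at least $1-\gamma$,
$$\|\phi_1-\phi^\star\|\le C(Kb/\kappa)^\alpha\le Kb^\alpha\sqrt m.$$
Condition on the first-stage data and assume this event holds. For small $b$, Lemma 4 applies at $\phi_1$.

**Stage 2.** Choose $R=c\sqrt\lambda$ so that Lemma 7 holds on $\mathcal B(0,R)$ and $\|Dz-I\|\le\frac12$ there. Then $\|z(x)-z(x')\|\ge\frac12\|x-x'\|$ on this ball. For small $b$, the ball contains $\phi^\star-\phi_1$. The definition of $\phi_2$ now gives
$$\|\phi_2-\phi^\star\|\le4\|\bar Z-z(\phi^\star-\phi_1)\|.$$
By Lemmas 4 and 7, the right side has second moment at most $Ks^2$. Markov's inequality shows that $\|\phi_2-\phi^\star\|^2\le Ks^2$ with probability at least $1-\gamma$. Condition on the second-stage data and assume this event holds as well.

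**Stage 3.** For small $b$, Lemma 5 and (8) give
$$(1-2\gamma)A\preceq\mathcal H(\phi_2)+\nu I\preceq(1+2\gamma)A.$$
By Lemma 4, the third-stage information at $\phi_2$ satisfies $\Sigma\succeq\lambda I$ and $\operatorname{tr}(A\Sigma^{-1})\le(1+O(\gamma))\Phi^\star$. There are $n\ge(1-2\gamma)N$ episodes left, and (8) verifies the hypothesis of Lemma 8. The squared remainder in that lemma is at most
$$Ks^6/m\le Kb^2\eta s^2\le Kb^2\Phi^\star/N.$$
Applying Lemma 8 with the weights $A$ and $I$ gives, for small $b$,
$$\mathbb E\|\phi_3-\phi^\star\|_A^2\le(1+O(\gamma))\frac{\Phi^\star}N,\qquad\mathbb E\|\phi_3-\phi^\star\|^2\le Kb\eta.$$
By Markov's inequality, $\|\phi_3-\phi^\star\|^2\le Kb\eta$ with probability at least $1-\gamma$. On this third event, Lemma 5 and $A\succeq\eta I$ give
$$\mathsf{Exc}(\hat\theta)\le\Big(\frac{1+\gamma}2+Kb\Big)\|\phi_3-\phi^\star\|_A^2.$$

Let $\mathcal E$ be the intersection of the three events. Then $\mathbb P[\mathcal E]\ge1-3\gamma$, and for small $b$,
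$$\mathbb E[\mathsf{Exc}(\hat\theta)\mathbf 1_{\mathcal E}]\le\big(\tfrac12+O(\gamma)\big)\Phi^\star/N.$$
Taking $\gamma$ to be a small multiple of $\varepsilon$ completes the proof. ∎

## Appendix D: Proof of the Main Result, Theorem 3

### D.1 Proof of Lemma 2

Let $n=d-1$, and first take $n$ large. For independent standard Gaussians $J_{ijk}$, define
$$V(x)=n^{-1/2}\sum_{i,j,k=1}^nJ_{ijk}x_ix_jx_k.$$
Let $\mathrm{Crt}_n(u)$ count the critical points $\omega$ of $V$ on the unit sphere with $V(\omega)>u$. Let $M_\omega$ be the Euclidean Hessian $\nabla^2V(\omega)$ restricted to $\omega^\perp$. We use two published facts. The sources count low critical values, which is equivalent because $V$ and $-V$ have the same law.

**Fact 1** ([13, Theorem 2.8] and [14, Corollary 2]). There is $E_0>E_\infty=2\sqrt{2/3}$ such that, for each $u\in(E_\infty,E_0)$,
$$\lim_{n\to\infty}\tfrac1n\log\mathbb E\,\mathrm{Crt}_n(u)>0,\qquad\frac{\mathrm{Crt}_n(u)}{\mathbb E\,\mathrm{Crt}_n(u)}\to1\ \text{ in probability}.$$

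**Fact 2** (the Kac–Rice formula [15, Section 12.1], with the law computed in [13, Lemma 3.2]). Let $M$ be a symmetric matrix of size $n-1$ whose entries on and above the diagonal are independent, with $M_{ij}\sim\mathcal N(0,6(1+\delta_{ij})/n)$. Let $t\sim\mathcal N(0,9/n)$ be independent of $M$. For $y\in[-\infty,\infty)$, the expected number of critical points with $V(\omega)>u$ and $\lambda_{\max}(M_\omega)>y$ is
$$w_n\,\mathbb E\big[\,|\det(tI-M)|\,\mathbf 1\{t>3u,\ \lambda_{\max}(M)>y\}\big],$$
where $w_n$ depends only on $n$.

*Step 1: most of these critical points have a spectral gap.* Fix $u\in(E_\infty,E_0)$ and write $3u=2\sqrt6+2\epsilon$, so that $\epsilon>0$. Call a matrix *bad* if its largest eigenvalue exceeds $2\sqrt6+\epsilon$. The largest eigenvalue of the Gaussian Wigner matrix $M$ converges in probability to $2\sqrt6$, so $\mathbb P[M\text{ bad}]\to0$.

For fixed $t>3u$, put
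$$F=\sum_i\log\max\{|t-\lambda_i(M)|,\epsilon\}.$$
Then $|\det(tI-M)|\le e^F$, with equality when $M$ is not bad. By the Hoffman–Wielandt inequality, $F$ is $(\sqrt n/\epsilon)$-Lipschitz in the Frobenius norm of $M$. It is therefore a $(\sqrt{12}/\epsilon)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and Jensen's inequality give $\mathbb Ee^{2F}\le e^{24/\epsilon^2}(\mathbb Ee^F)^2$. By Cauchy–Schwarz,
$$\mathbb E[e^F\mathbf 1_{\rm bad}]\le\delta_n\,\mathbb Ee^F,\qquad\delta_n=e^{12/\epsilon^2}\,\mathbb P[M\text{ bad}]^{1/2}\to0.$$
In particular $\mathbb E|\det(tI-M)|\ge(1-\delta_n)\mathbb Ee^F$. Hence, uniformly in $t>3u$,
$$\mathbb E\big[|\det(tI-M)|\mathbf 1_{\rm bad}\big]\le\frac{\delta_n}{1-\delta_n}\,\mathbb E|\det(tI-M)|.$$
By Fact 2, the expected number of critical points above level $u$ with bad $M_\omega$ is $o(\mathbb E\,\mathrm{Crt}_n(u))$. Markov's inequality and Fact 1 show that, with probability tending to one, at least $e^{cn}$ critical points above level $u$ are not bad, for a numerical $c>0$.

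*Step 2: the derivative bound.* At any three unit vectors, the trilinear form $n^{-1/2}\sum J_{ijk}x_iy_jv_k$ has law $\mathcal N(0,1/n)$. Its norm is at most twice its maximum over triples from a $\frac16$-net of the sphere of size at most $13^n$. That maximum exceeds $4$ with probability at most $13^{3n}e^{-8n}\to0$. Since $D^3V$ is a sum of six permuted copies of the form, $\|D^3V\|\le48$ with probability tending to one. Fix a realization of $V$ that satisfies this bound and the conclusion of Step 1.

*Step 3: the map.* For $(x,s)\in\mathbb R^n\times\mathbb R$, define
$$G(x,s)=\big(x-\nabla V(x),\ \|x\|^2+s^2-1\big).$$
Property 1 is immediate.

Let $\omega$ be one of the critical points from Step 1 and put $t=3V(\omega)>3u>4$. By homogeneity, $\nabla V(\omega)=t\omega$ and $\nabla^2V(\omega)\omega=2t\omega$. The point $x=\omega/t$ therefore satisfies $\nabla V(x)=x$ and $\|x\|\le\frac14$. Let $S$ consist of the resulting points $(x,\sqrt{1-\|x\|^2})$. They are distinct unit vectors and zeros of $G$.

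At such a point,
$$DG=\begin{pmatrix}I-\nabla^2V(\omega)/t&0\\2x^\top&2s\end{pmatrix}.$$
The upper left block is symmetric. It has eigenvalue $-1$ along $\omega$, and eigenvalues at least $\epsilon/(3u)$ on $\omega^\perp$. Since $2s\ge1$ and $\|2x\|\le\frac12$, we get $\sigma_{\min}(DG)\ge c'$ for a numerical $c'>0$.

If $v\ne v'$ lie in $S$ and $\delta=v'-v$, then $0=DG(v)\delta+\frac12D^2G[\delta,\delta]$. Hence $\|\delta\|\ge c'/25$.

For the finitely many remaining dimensions, take $V=0$ and $S=\{(0,\pm1)\}$. A small enough $c_0$ then works for every $d$. ∎

### D.2 The Hard Models

Fix $r\in(0,1]$, $\tau\in(0,1/B]$ and $h\in(0,1]$. With $a=1/(27B^2)$, define
$$g(\phi)=\zeta(\|\phi\|^2)\,\big(a\,r^2G(\phi/r),\ \tau\phi\big)\in\mathbb R^{2d},\qquad\ell(v)=h\,\frac{\|v\|^2}{1+\|v\|^2}+\Big(\frac{\|v\|^2}{1+\|v\|^2}\Big)^2.$$
Here $\zeta$ is a fixed smooth cutoff, equal to $1$ on $[0,B^2]$ and to $0$ on $[4B^2,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For inputs $u=(u_0,u')\in\mathbb R\times\mathbb R^d$, set
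$$f(x,u;\phi)=\big(g(\phi),\ \chi(u_0)\,\ell(u'-\phi)\big).$$
The rest of the model is as follows.

- The controller $\pi^\theta$ always plays $(2,\theta)$.
- The only cost is $c_{T+1}(x)=(1+x_{2d+1})^2$, and $\nu=0$.
- The class $\Pi_{\exp}$ consists of all causal policies with $\sum_t\|U_t\|^2\le1$, and $\pi^0$ plays zero.

Then $\mathcal J(\theta,\phi)=\sigma^2+(1+\ell(\theta-\phi))^2$, so
$$\theta^\star(\phi)=\phi,\qquad\mathcal H=4hI,\qquad\mathsf{Exc}(\theta)\ge2\ell(\theta-\phi^\star).$$

The identity
$$r^2G(\phi/r)=r^2G(0)+rDG(0)\phi+\tfrac12D^2G[\phi,\phi]$$
shows that $\|f\|\le\sqrt6\le B$ when $\|\phi\|\le B$. It also shows that each derivative of $f$ is bounded in terms of its order and $B$ alone. Thus Assumption 1 holds for $L\ge L_0(B,\sigma)$.

We take $\phi^\star\in rS$. During exploration $\chi(u_0)=0$, so Lemma 2 gives, for every $\pi\in\Pi_{\exp}$,
$$\mathsf{FI}^\pi(\phi^\star)\succeq T\sigma^{-2}(a^2c_0^2r^2+\tau^2)I,\qquad\Phi^\star\le\frac{K_1hd}{r^2+\tau^2}. \tag{9}$$
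The constants $K_1$ here and $c_1$ below depend only on $T,\sigma,B$.

**Lemma 9.** *If $N\le c_1d/(\tau r)^2$, then for every learner there is $\phi^\star\in rS$ at which $\mathsf{Exc}(\hat\theta)\ge c_1(hr^2+r^4)$ with probability greater than $\frac14$.*

*Proof.* Under $\phi^\star=rv$ with $v\in S$, the $NT$ observed states are independent Gaussians with mean $(0,\tau rv,0)$, whatever the learner does. Let $\mathbb P_v$ be the resulting law of the experiment, and let $\mathbb P_0$ be the law when the means are zero. Then
$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)=\frac{NT\tau^2r^2}{2\sigma^2}.$$

The events $A_v=\{\|\hat\theta-rv\|<c_0r/2\}$ are disjoint, so some $v$ has $\mathbb P_0[A_v]\le1/|S|$. Suppose $\mathbb P_v[A_v]\ge\frac34$. Writing $\mathrm{kl}$ for the binary relative entropy, data processing gives
$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_0)\ge\mathrm{kl}\big(\tfrac34,\tfrac1{|S|}\big)\ge\tfrac16\log|S|\ge\tfrac16c_0d.$$
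The middle inequality is a direct check for $|S|=2$. For $|S|\ge3$ it follows from $\mathrm{kl}(\frac34,\frac1{|S|})\ge\frac34\log|S|-0.57$.

For small $c_1$ this contradicts the bound on $N$. Hence $\|\hat\theta-\phi^\star\|\ge c_0r/2$ with probability greater than $\frac14$. Since $\ell$ increases with the norm of its argument, the cost bound follows after decreasing $c_1$ if necessary. ∎

It remains to check Assumption 2. Put $k=1/(2\alpha)\ge1$ and $\tau_\rho=(3\rho)^{k-1}C^{-k}$.

**Lemma 10.** *Suppose $r\le\rho\le1$, $\tau\ge\tau_\rho$, $\tau_\rho\le a\rho$ and $(2B/C)^k\le\frac a3(2B)^2$. Then Assumption 2 holds at every $\phi^\star\in rS$.*

*Proof.* Let $\|\phi\|\le B$ and $\delta=\|\phi-\phi^\star\|\le2B$. We must show that $\|g(\phi)-g(\phi^\star)\|\ge(\delta/C)^k$.

If $\delta\le3\rho$, the linear block gives $\tau\delta\ge\tau_\rho\delta\ge(\delta/C)^k$.

If $\delta>3\rho$, the last coordinate of $G$ gives
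$$a(\|\phi\|^2-r^2)\ge a\delta(\delta-2r)\ge a\delta^2/3.$$
By hypothesis, $a\delta^2/3\ge(\delta/C)^k$ at $\delta=3\rho$ and at $\delta=2B$. The ratio of the two sides is monotone in $\delta$, so the inequality holds between these values. ∎

### D.3 Completing the Proof

**Upper bound in (a).** Apply Theorem 2 with $\varepsilon=\frac1{20}$. By Markov's inequality,
$$\mathbb P[\mathsf{Exc}(\hat\theta)>3\Phi^\star/N]\le\tfrac1{20}+\tfrac{1.05}6<\tfrac14.$$
The condition of Theorem 2 holds for all $N\ge K\big(d\kappa\log(2d\kappa)+d/(\bar\mu\eta)\big)$ once $K$ is enlarged.

**Choice of constants.** Fix $M_1\ge\max\{1/a,\,c_1^{-1/2}\}$ with $M_1^2>2\Lambda K_1/c_1^2$. We claim that, for $M$ and $C$ large enough,
$$\rho/\tau_\rho=3^{1-k}C^k\rho^{2-k}\ge M_1\qquad\text{for all }\rho\in[M\sqrt{\bar\mu},\,1/B]. \tag{10}$$
If $k\ge2$, the ratio is at least $3^{1-k}C^k$. If $k<2$, it is at least $3^{1-k}M^{2-k}(\kappa\bar\mu^2)^{1/2}$, and $\kappa\bar\mu^2\ge1$ by Lemma 1. This proves the claim.

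Enlarge $M$ so that $T\sigma^{-2}a^2c_0^2M^2\ge1$. The conditions $C\ge1/c$ and $\mu\le c$, with $c\le1$, imply $\bar\mu\le c$. For small $c$, therefore, (10) and the last hypothesis of Lemma 10 hold, and
$$\rho_0:=M\sqrt{\bar\mu}\le\min\{1/B,\,c_1^{1/4}\}.$$

**Part (b) and the first term of (a).** For $\rho\in[\rho_0,1/B]$, take
$$r=\rho,\qquad\tau=\tau_\rho,\qquad h=1.$$
Every point of $rS$ is admissible by (9), (10) and Lemma 10. By Lemma 9, every learner incurs excess cost at least $c_1\rho^2$ at one of these points, with probability greater than $\frac14$, whenever
$$N\le N_\rho:=\frac{c_1d}{(\tau_\rho\rho)^2}=9c_1d\Big(\frac C{3\rho}\Big)^{1/\alpha}.$$
For $N\le N_{\rho_0}$, choose $\rho=\min\{1/B,\ \frac C3(9c_1d/N)^\alpha\}$. Since $N_{\rho_0}$ is a constant multiple of $d\kappa$, this proves (b).

Now take $\rho=\rho_0$ and $N=\lfloor N_{\rho}\rfloor$. By (10) we have $N_\rho\ge1$, so $N\ge N_\rho/2$. By (9) and (10),
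$$\frac{\Lambda\Phi^\star}N\le\frac{2\Lambda K_1}{c_1}\tau_\rho^2<c_1\rho^2.$$
The guarantee in Definition 1 fails at this $N$. Hence $N_\star\ge c\,d\kappa$.

**The second term of (a).** If $M_1^2\eta>\rho_0^2$, then $d/(\bar\mu\eta)\le Kd/\bar\mu^2\le Kd\kappa$, and the first term suffices. Otherwise take
$$r=M_1\sqrt\eta\le\rho_0,\qquad\tau=\rho_0,\qquad h=\eta.$$
Every point of $rS$ is admissible by (9) and by Lemma 10 with $\rho=\rho_0$.

Put $N=\lfloor c_1d/(\rho_0r)^2\rfloor$. Since $(\rho_0r)^2\le\rho_0^4\le c_1$, we have $N\ge c_1d/(2\rho_0^2r^2)$. By Lemma 9, every learner incurs excess cost at least $c_1r^4$ at some point of $rS$, with probability greater than $\frac14$. On the other hand, (9) gives
$$\frac{\Lambda\Phi^\star}N\le\frac{2\Lambda K_1}{c_1}\eta r^2<c_1r^4.$$
Hence $N_\star\ge c\,d/(\bar\mu\eta)$. Averaging the two lower bounds completes the proof of Theorem 3. ∎

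**Remark 1 (Unconstrained exploration).** The bound $N_\star\ge c\,d\kappa$ holds even when $\Pi_{\exp}$ contains all causal policies, provided $\eta\le c(\kappa\bar\mu)^{-1/2}$.

To see this, take the first construction with $\rho=\rho_0$ and replace the factor $\chi(u_0)$ by the constant $\tau_\rho$. Then $\mathcal H=4\tau_\rho I\succeq\eta I$, and Assumptions 1–3 continue to hold. In Lemma 9, use the reference system with mean $(0,0,\tau_\rho\ell(u'))$. Since $\ell$ is Lipschitz, the chain rule bounds the relative entropy by $KN\tau_\rho^2\rho^2$ for any adaptive inputs. The lower bound on the excess cost and the upper bound on $\Phi^\star$ are both multiplied by $\tau_\rho$. The comparison between them is therefore unchanged, after adjusting $c_1$ and the constants chosen from it.
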